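\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{Limits of Egonet-Based Bounds on the Largest Eigenvalue of Networks
with Signed Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the largest eigenvalue $\lambda_1$ of a weighted,
loopless network on $n$ nodes can be located from its unlabeled egonets of
radius $r$. Preciado, Draief, and Jadbabaie bound $\lambda_1$ through $2r+1$
spectral moments, in a model that allows negative weights. We ask how much
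any other method can gain in that model, measured by the worst-case ratio of
a guaranteed upper bound to a guaranteed lower bound. If no eigenvalue
exceeds $\lambda_1$ in absolute value, the best ratio lies between
$n^{1/(2r)}/\sqrt{8r}$ and $n^{1/(2r)}$. On bipartite networks with signed
weights, the moment bounds are optimal up to the factor $\sqrt{8r}$, for every
$r$. For arbitrary real weights and $n\geq 4r+4$, the best ratio is
$1+\Theta(n/r^3)$, with absolute constants. Thus, the radius needed for a
constant ratio jumps from order $\log n$ to order $n^{1/3}$. For each fixed
$r$, the ratio is still $\Omega(n^{2/3})$ with weights $\pm1$, and
$\Omega(n^{1/2})$ for the least eigenvalue of a simple graph. These lower
bounds use negative weights. For the largest eigenvalue of an unweighted
graph with $n\geq4r+2$, we show that the best additive error is
$\Theta(n/r^3)$.
\end{abstract}

\section{Introduction}

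The largest eigenvalue $\lambda_1$ of the adjacency matrix $A$ controls many
dynamical processes on a network. In epidemic models, it provides a condition
for the fast extinction of an infection \cite{GMT05}. When links may inhibit
as well as excite, so that some weights are negative, it still decides the
stability of the linear system $\dot x=(A-\tau I)x$.

An analyst often sees only the neighborhoods of individual nodes, called
\emph{egonets}. Preciado, Draief, and Jadbabaie \cite{PDJ12} considered this
situation for networks with real, possibly negative, weights. They showed
that the egonets of radius $r$ determine the first $2r+1$ spectral moments,
and turned these moments into an interval $[\beta_r^*,\delta_r^*]$ for
$\lambda_1$. Related moment bounds appear in \cite{PJ13,BHHP19}. The interval
is narrow in their experiments. However, $2r+1$ numbers are a small part of
what the egonets contain, and one may hope that a better use of the data
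gives a much better guarantee.

Known limitations of moment methods \cite{KV17,JMSS23} and of local sampling
\cite{JMSS23,PWYY26} concern the whole spectral density in Wasserstein
distance, which barely responds to one outlying eigenvalue. The eigenvalues
of balls in a graph are studied in \cite{Jia19,JTYZZ21}. The trace argument
in \cite{JTYZZ21} compares them with $\lambda_1$ up to a factor $n^{1/(2r)}$,
but it relies on nonnegative weights. Matrices whose principal submatrices of
a given \emph{size} are all positive semidefinite are studied in
\cite{BDMS22}, where graph distance plays no role. To our knowledge, matching
upper and lower bounds in the model of \cite{PDJ12} have not been given.

In this paper, we provide such bounds. We measure a method by the worst-case
ratio between the endpoints of its interval, and we find two very different
regimes.

\begin{enumerate}
\item If $\lambda_1$ is also the largest eigenvalue in absolute value, the
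best ratio is $n^{1/(2r)}$, up to a factor $\sqrt{8r}$. On bipartite networks,
the interval of \cite{PDJ12} already achieves it (Theorem~\ref{thm:dominant}).

\item For arbitrary real weights and $n\geq4r+4$, the best ratio is
$1+\Theta(n/r^3)$ (Theorem~\ref{thm:general}). Enlarging a fixed radius no
longer improves the exponent of $n$. The upper bound of \cite{PDJ12} does not
apply here, and we replace it by one of optimal order.
\end{enumerate}

Theorem~\ref{thm:K} interpolates between the two regimes.
Theorem~\ref{thm:unit} shows that, at every fixed radius, the ratio is at
least of order $n^{2/3}$ for weights $\pm1$, and $n^{1/2}$ when all weights
are $-1$. All these lower bounds hold for every method, whatever its running
time, and all use negative weights. For unweighted graphs, we determine the
order of the best additive error (Corollary~\ref{cor:additive}).

Section~\ref{sec:prelim} recalls the moment bounds and states our problem.
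Section~\ref{sec:main} contains the results and their proofs, except for one
construction deferred to the Appendix. Section~\ref{sec:examples} evaluates
the constructions at realistic network sizes.

\section{Notation \& Preliminaries\label{sec:prelim}}

A \emph{network} is a nonzero real symmetric matrix $A=[a_{uv}]$ with zero
diagonal. Nodes $u$ and $v$ are adjacent, written $u\sim v$, if
$a_{uv}\neq0$. Degrees $d_u$ and distances are counted in edges, regardless
of the weights. The eigenvalues are $\lambda_1\geq\dots\geq\lambda_n$, and the
spectral moments are $m_k=\frac1n\sum_i\lambda_i^k$. Since the trace is zero,
$\lambda_1>0$.

Let $\mathcal N_{v,r}$ be the set of nodes within distance $r\geq1$ of $v$.
The \emph{egonet} $A_{v,r}$ is the principal submatrix on $\mathcal N_{v,r}$,
rooted at $v$. Egonets are \emph{unlabeled}, that is, known up to isomorphisms
preserving the root and the weights.\footnote{With global node labels, the
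egonets of radius one reveal the entire matrix. Unlabeled neighborhoods are
also the data in shotgun assembly \cite{MR19}.}

We write $J$ for an all-ones matrix, $\otimes$ for the Kronecker product,
$\circ$ for the entrywise product, and $\|\cdot\|$ for the Euclidean and
operator norms. Throughout, $q$ is a power of two, $\Tr:\F_q\to\F_2$ is the
field trace, and $\chi(x)=(-1)^{\Tr x}$. The sum $\sum_{s\in\F_q}\chi(sx)$
equals $q$ if $x=0$, and vanishes otherwise. We will use the inequality
$1-\cos(\pi/L)\geq2/L^2$ for $L\geq1$.

\subsection{Bounds Based on Spectral Moments}

A closed walk of length $k\leq2r+1$ from $v$ stays in $\mathcal N_{v,r}$, so
the egonets determine $m_0,\dots,m_{2r+1}$ \cite{PDJ12}. With indices
$0\leq i,j\leq r$, set $H_{2r}=[m_{i+j}]$ and $H_{2r+1}=[m_{i+j+1}]$. Define
$T_{2r}$ and $T_{2r+1}$ in the same way, with $(nm_k-y^k)/(n-1)$ in place of
$m_k$. The bounds of \cite{PDJ12} are
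\begin{align*}
\beta_r^*&=\min\{x:\ xH_{2r}-H_{2r+1}\succeq0\},\\
\delta_r^*&=\max\{y:\ T_{2r}\succeq0,\ yT_{2r}\pm T_{2r+1}\succeq0\}.
\end{align*}
The inequality $\beta_r^*\leq\lambda_1$ always holds. The proof of
$\lambda_1\leq\delta_r^*$ uses $|\lambda_n|\leq\lambda_1$, which is true for
nonnegative weights and for bipartite networks, but not in general.

\begin{remark}
Some such hypothesis is necessary. A triangle with weights $-1$ has
eigenvalues $1,1,-2$. The two constraints $yT_{2r}\pm T_{2r+1}\succeq0$ force
$y\geq0$, while the second diagonal entry of $yT_{2r}+T_{2r+1}$ is
$-(y^3-3y+3)<0$ for all $y\geq0$. The program defining $\delta_r^*$ is
therefore infeasible for every $r$.
\end{remark}

\subsection{Networks with the Same Egonets}

\begin{definition}
Two networks are \emph{$r$-equivalent} if their nodes can be matched so that
matched nodes have isomorphic egonets of radius $r$. The \emph{ambiguity} of
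a class $\mathcal C$ is
\[
\Gamma_r(n,\mathcal C)=\sup\ \lambda_1(A)/\lambda_1(A'),
\]
taken over all $r$-equivalent $A,A'\in\mathcal C$ with $n$ nodes.
\end{definition}

Suppose that a method reads the egonets and returns an interval of positive
numbers that contains $\lambda_1$ for every network in $\mathcal C$. It
returns the same interval for equivalent networks, so its worst-case ratio is
at least $\Gamma_r(n,\mathcal C)$. Conversely, the smallest valid interval has
ratio at most $\Gamma_r(n,\mathcal C)$.

Let $\mathcal A$ be the class of all networks. For $K\geq1$, let
$\mathcal D_K$ consist of those with $|\lambda_n|\leq K\lambda_1$, and let
$\mathcal B\subseteq\mathcal D_1$ consist of the bipartite ones.

\begin{problem}
Find the order of growth of $\Gamma_r(n,\mathcal C)$ for these classes, and
compare it with $\delta_r^*/\beta_r^*$ where the latter applies.
\end{problem}

Adding isolated nodes preserves equivalence, $\lambda_1$, and membership in
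every class that we consider. Hence, it suffices to construct examples with
\emph{at most} $n$ nodes.

\section{Limits of Spectral Analysis from Egonets\label{sec:main}}

\subsection{Equivalent Networks from Local Switching}

We begin with a device that converts local changes of sign into isomorphisms
of egonets.

\begin{definition}
Networks $B$ and $B'$ with the same nodes and edges form an
\emph{$r$-switching pair} if, for each node $v$, there is a diagonal matrix
$D$ with diagonal entries $\pm1$ such that $B'_{v,r}=DB_{v,r}D$.
\end{definition}

The next lemma is a local form of Harary's balance criterion \cite{Har53}.

\begin{lemma}\label{lem:balance}
Let $B'$ be obtained by putting signs on the edges of an unweighted graph
$B$. If the product of the signs is $+1$ on every cycle of length at most
$2r+1$, then $B,B'$ is an $r$-switching pair.
\end{lemma}

\begin{IEEEproof}
Take a breadth-first tree of the egonet of $v$, and let $D_{uu}$ be the
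product of the signs on the tree path from $v$ to $u$. Then $DB_{v,r}D$ agrees
with $B'_{v,r}$ on the tree. Every other edge of the egonet closes a cycle of
length at most $2r+1$ with the tree, so they agree on that edge too.
\end{IEEEproof}

For even $m\geq2$, fix $\sigma\in\{\pm1\}^m$ with zero sum. For $c\geq0$,
define
\[
B[m,c]\triangleq(B-cI)\otimes\sigma\sigma^{\top}+cI.
\]
This matrix has zero diagonal, and it is connected if $B$ is. If $c=0$, the
operation also preserves bipartiteness and the property of having weights
$\pm1$.

\begin{lemma}\label{lem:blow}
The eigenvalues of $B[m,c]$ are $c$ and the numbers $c+m(\lambda_i(B)-c)$. If
$B,B'$ is an $r$-switching pair, then $B[m,c]$ and $B'[m,c]$ are
$r$-equivalent.
\end{lemma}

\begin{IEEEproof}
The first claim holds because $\sigma\sigma^\top$ has eigenvalues $m$ and $0$.
For the second, fix a node $(v,i)$ and take the matrix $D$ associated with
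$v$. Replacing $D$ by $-D$ if necessary, assume $D_{vv}=1$. Choose a
permutation $\pi$ with $\sigma_{\pi(j)}=-\sigma_j$ for all $j$. On the set
$\mathcal N_{v,r}\times\{1,\dots,m\}$, map $(u,j)$ to itself if $D_{uu}=1$, and
to $(u,\pi(j))$ otherwise. This bijection fixes $(v,i)$ and carries the
weights of $B[m,c]$ to those of $B'[m,c]$. In both networks, the set contains
every walk of length at most $r$ from $(v,i)$. Hence, the bijection restricts
to an isomorphism of egonets.
\end{IEEEproof}

\subsection{Optimality of the Moment Bounds}

An obvious source of switching pairs is a $d$-regular bipartite graph with no
cycle of length at most $2r$. It has a signing with largest eigenvalue at
most $2\sqrt{d-1}$ \cite{MSS15}. To reach the ratio $n^{1/(2r)}$ in this way,
we would need $n=O(d^r)$, as in Erd\H{o}s's girth conjecture. We avoid that
conjecture by allowing short cycles and making all of them positive. The
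graph below is due to Wenger \cite{Wen91}, and we adapt the computation of
its spectrum in \cite{CLL14} to our signing.

\begin{lemma}\label{lem:wenger}
For $q\geq\max\{r,2\}$, there is a connected $q$-regular bipartite graph $W$
on $2q^r$ nodes with a signing $W'$ such that $W,W'$ is an $r$-switching pair
and $\lambda_1(W')=\sqrt{rq}$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma(t)=(1,t,\dots,t^{r-1})$ for $t\in\F_q$. By the Vandermonde
determinant, the vectors given by any $r$ distinct values of $t$ are linearly
independent. The nodes of $W$ are the \emph{points} $p\in\F_q^r$ and the
\emph{lines} $(t,\Lambda)$, where $\Lambda$ is a coset of $\F_q\gamma(t)$. We
join $p$ to $(t,\Lambda)$ if $p\in\Lambda$. This graph is $q$-regular, and it
is connected because the vectors $\gamma(t)$ span $\F_q^r$.

Give the edge between $p$ and $(t,\Lambda)$ the sign $\chi(p_1t^r)$, where
$p_1$ is the first coordinate of $p$. A two-step walk from $p$ to
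$p+s\gamma(t)$ through a line with parameter $t$ then has sign $\chi(st^r)$. A
cycle of length at most $2r+1$ consists of at most $r$ such moves
$(s_i,t_i)$, with $\sum_is_i\gamma(t_i)=0$. By linear independence,
$\sum_{i:t_i=t}s_i=0$ for each $t$. Thus, the cycle has sign
$\chi(\sum_is_it_i^r)=1$, and Lemma~\ref{lem:balance} applies.

Let $X$ be the point-by-line block of $W'$. The matrix $XX^\top$ is invariant
under translations, so the characters $p\mapsto\chi(a\cdot p)$, $a\in\F_q^r$,
form an eigenbasis. The eigenvalue associated with $a$ is
\[
\sum_{t\in\F_q}\sum_{s\in\F_q}\chi\big(s(t^r+a\cdot\gamma(t))\big).
\]
This is $q$ times the number of distinct roots in $\F_q$ of
$t^r+a\cdot\gamma(t)$. As $a$ varies, we obtain every monic polynomial of
degree $r$, so the maximum is $rq$.
\end{IEEEproof}

\begin{theorem}\label{thm:dominant}
For all $n\geq2$ and $r\geq1$,
\[
\frac{n^{1/(2r)}}{\sqrt{8r}}\leq\Gamma_r(n,\mathcal B)
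\leq\Gamma_r(n,\mathcal D_1)\leq n^{1/(2r)}.
\]
The lower bound holds already for weights $\pm1$. Moreover, every bipartite
network satisfies $\delta_r^*\leq n^{1/(2r)}\beta_r^*$.
\end{theorem}

\begin{IEEEproof}
The lower bound is trivial unless $n^{1/r}>8r$. In that case, take the
largest $q$ with $4q^r\leq n$, so that $q>n^{1/r}/8>r$. By
Lemmas~\ref{lem:blow} and~\ref{lem:wenger}, the bipartite networks $W[2,0]$
and $W'[2,0]$ are $r$-equivalent and have $4q^r$ nodes. Their largest
eigenvalues are $2q$ and $2\sqrt{rq}$, with ratio
$\sqrt{q/r}>n^{1/(2r)}/\sqrt{8r}$.

In $\mathcal D_1$, we have $\lambda_1^{2r}\leq nm_{2r}\leq n\lambda_1^{2r}$.
Equivalent networks share $m_{2r}$, which gives the upper bound.

Finally, consider a bipartite network, whose odd moments vanish, and write
$\beta=\beta_r^*$. The leading $2\times2$ block of $\beta H_{2r}-H_{2r+1}$ gives
$\beta\geq\sqrt{m_2}>0$. Positive semidefiniteness of the whole matrix means
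that $\sum_i(\beta-\lambda_i)p(\lambda_i)^2\geq0$ for all polynomials $p$ of
degree at most $r$. Taking $p(x)=x^{j-1}(\beta+x)$ yields
$m_{2j}\leq\beta^2m_{2j-2}$ for $1\leq j\leq r$. Hence, $m_{2r}\leq\beta^{2r}$.
The last diagonal entry of $T_{2r}$ gives $(\delta_r^*)^{2r}\leq nm_{2r}$.
\end{IEEEproof}

\begin{remark}
On $\mathcal B$, no use of the egonets can therefore improve the worst-case
ratio of \cite{PDJ12} by more than $\sqrt{8r}$. The networks $W[2,0]$ and
$W'[2,0]$ are connected and differ only in their signs. They remain
indistinguishable even if we also disclose the entire unsigned graph and the
node to which each egonet belongs.
\end{remark}

The next result measures the price of a large negative eigenvalue.

\begin{theorem}\label{thm:K}
If $K\geq1$ and $n\geq(8r)^rK$, then
\[
\frac{K}{12\sqrt r}\Big(\frac nK\Big)^{\frac1{2r}}
\leq\Gamma_r(n,\mathcal D_K)\leq K\Big(\frac{2n}K\Big)^{\frac1{2r}}.
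\]
\end{theorem}

\begin{IEEEproof}
Since the trace is zero, $\sum_i|\lambda_i|\leq2n\lambda_1$. In $\mathcal D_K$,
it follows that
$\lambda_1^{2r}\leq nm_{2r}\leq2nK^{2r-1}\lambda_1^{2r}$, which proves the upper
bound.

For $K<4$, the lower bound follows from Theorem~\ref{thm:dominant}. Otherwise,
let $m=2\lfloor K/4\rfloor\in[K/4,K/2]$, and take the largest $q$ with
$q^r\leq n/K$. Then $q>\frac12(n/K)^{1/r}\geq4r$. Set $c=\sqrt{rq}$. The
networks $A=W[m,c]$ and $A'=W'[m,c]$ are $r$-equivalent, have at most $n$
nodes, and their extreme eigenvalues are
\begin{align*}
\lambda_1(A')&=c,\qquad |\lambda_{\min}(A')|=(2m-1)c,\\
\lambda_1(A)&=c+m(q-c),\\
|\lambda_{\min}(A)|&=(2m-1)c+m(q-c).
\end{align*}
Both belong to $\mathcal D_{2m-1}\subseteq\mathcal D_K$. Their ratio is at
least $m(\sqrt{q/r}-1)\geq\frac m2\sqrt{q/r}$, and $8\sqrt2<12$ completes the
proof.
\end{IEEEproof}

\subsection{Optimal Bounds for Arbitrary Weights}

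We now drop all assumptions on $\lambda_n$. Our bounds are based on the
quantity
\[
\ell_r\triangleq\max_v\lambda_1(A_{v,r}),
\]
which is computed directly from the egonets. It always satisfies
$\beta_r^*\leq\ell_r\leq\lambda_1$. The second inequality is interlacing. For
the first, let $p$ have degree at most $r$. Column $v$ of $p(A)$ is supported
on $\mathcal N_{v,r}$, so the trace of $p(A)(\ell_rI-A)p(A)$ is nonnegative.
This says that $\ell_rH_{2r}-H_{2r+1}\succeq0$.

To bound $\lambda_1$ from above, we cut a test vector into local pieces, as in
the IMS localization formula \cite{CFKS87}. The difficulty is to choose the
cutoff functions in an arbitrary graph without losing logarithmic factors.
We let them vary slowly near nodes of high degree. This is affordable because
such nodes cannot occur in many breadth-first layers, an observation familiar
from bounds on the diameter \cite{EPPT89}.

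\begin{lemma}\label{lem:partition}
For every graph on $n$ nodes and every integer $s\geq1$, there are functions
$\phi_1,\dots,\phi_k$ on the nodes, each supported in a ball of radius $3s+1$,
such that $\phi=(\phi_1,\dots,\phi_k)$ satisfies $\|\phi(v)\|=1$ for all $v$, and
\begin{equation}\label{eq:lip}
\|\phi(u)-\phi(v)\|^2\leq\frac{3n}{s^3\sqrt{d_ud_v}}\quad\text{for }u\sim v.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $V(u)=|\mathcal N_{u,s+1}|$. We partition the nodes greedily. At step $i$,
choose an unassigned node $z_i$ maximizing $V$, and let the cell $Z_i$ consist
of all unassigned nodes within distance $2s+2$ of $z_i$. The balls
$\mathcal N_{z_i,s+1}$ are disjoint. Writing $V_i=V(z_i)$, we thus have
\begin{equation}\label{eq:vol}
\sum_iV_i\leq n,\qquad V(u)\leq V_i\ \text{ for }u\in Z_i.
\end{equation}

Assign to each edge $uv$ the \emph{cost} $(d_ud_v)^{-1/4}$. We claim that any
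path from $u\in Z_i$ to a node at distance at least $s$ from $u$ costs at least
\[
R_i\triangleq s^{3/2}/\sqrt{3V_i}.
\]
Let $n_j$ be the number of nodes at distance $j$ from $u$, with $n_{-1}=0$. A
node in layer $j$ has degree at most $D_j=n_{j-1}+n_j+n_{j+1}$. For each
$j=1,\dots,s$, the path has an edge between layers $j-1$ and $j$. This edge
costs at least $y_j^{-1/2}$, where $y_j=(D_{j-1}+D_j)/2$. Since
$\sum_{j=1}^sy_j\leq3V(u)\leq3V_i$, convexity gives
$\sum_jy_j^{-1/2}\geq R_i$, as claimed.

Let $\rho_i(v)$ be the least cost of a path from $Z_i$ to $v$ (infinite if
there is none), and set
\[
f_i(v)=\max\{0,\,1-\rho_i(v)/R_i\}.
\]
Then $f_i=1$ on $Z_i$. By the claim, $f_i$ is supported within distance $s-1$
of $Z_i$, hence in $\mathcal N_{z_i,3s+1}$. Across an edge, $f_i$ changes by at
most the cost of that edge divided by $R_i$. Therefore, for $u\sim v$,
\[
\sum_i\big(f_i(u)-f_i(v)\big)^2\leq\sum_i\frac{3V_i}{s^3\sqrt{d_ud_v}}.
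\]
By (\ref{eq:vol}), the vector $f=(f_i)$ satisfies (\ref{eq:lip}). Since
$\|f(v)\|\geq1$, the vector $\phi(v)=f(v)/\|f(v)\|$ is the projection of $f(v)$
onto the unit ball. Projection onto a convex set does not increase distances,
so $\phi$ satisfies (\ref{eq:lip}) as well.
\end{IEEEproof}

\begin{theorem}\label{thm:local}
Let $A$ be any network on $n$ nodes, and let $w=\max|a_{uv}|$. For all
$r\geq1$,
\[
\ell_r\leq\lambda_1\leq\ell_r+\frac{324\,nw}{r^3}
\leq\Big(1+\frac{324\,n}{r^3}\Big)\ell_r.
\]
\end{theorem}

\begin{IEEEproof}
Each edge $uv$ lies in an egonet, and its $2\times2$ principal submatrix has
the eigenvalue $|a_{uv}|$. Thus, $w\leq\ell_r$, and only the middle inequality
remains. If $r\leq3$, it follows from $\lambda_1\leq nw$.

If $r\geq4$, apply Lemma~\ref{lem:partition} with
$s=\lfloor(r-1)/3\rfloor\geq r/6$. For a unit vector $x$, let $x^{(i)}$ have
entries $\phi_i(v)x_v$. Each $x^{(i)}$ is supported in an egonet of radius $r$,
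and $\sum_i\|x^{(i)}\|^2=1$. Hence, $\sum_ix^{(i)\top}Ax^{(i)}\leq\ell_r$. Since
$1-\phi(u)\cdot\phi(v)=\frac12\|\phi(u)-\phi(v)\|^2$, summing over ordered pairs
gives
\begin{align*}
x^\top Ax-\ell_r
&\leq\frac12\sum_{u\sim v}a_{uv}x_ux_v\|\phi(u)-\phi(v)\|^2\\
&\leq\frac{3nw}{2s^3}\sum_{u\sim v}\frac{|x_ux_v|}{\sqrt{d_ud_v}}\\
&\leq\frac{3nw}{4s^3}\sum_{u\sim v}
\Big(\frac{x_u^2}{d_u}+\frac{x_v^2}{d_v}\Big)\leq\frac{3nw}{2s^3}.
\end{align*}
The result follows from $s\geq r/6$.
\end{IEEEproof}

No method can improve this bound by more than an absolute constant in the
error term. The proof starts from the two signings of a cycle, in the spirit
of the comparison between a cycle and its double cover in \cite{JMSS23}. Their
largest eigenvalues are close. The shift $c$ in Lemma~\ref{lem:blow} lets us
multiply the difference by $m$ while the smaller eigenvalue stays fixed.

\begin{theorem}\label{thm:general}
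For all $r\geq1$ and $n\geq4r+4$,
\[
1+\frac{n}{26\,r^3}\leq\Gamma_r(n,\mathcal A)\leq1+\frac{324\,n}{r^3}.
\]
The lower bound holds already for weights with absolute values in $[1,2]$.
\end{theorem}

\begin{IEEEproof}
Equivalent networks share $\ell_r$, so Theorem~\ref{thm:local} gives the upper
bound.

Let $L=2r+2$. Let $C^+$ be the cycle of length $L$, and let $C^-$ be the same
cycle with one edge of weight $-1$. By Lemma~\ref{lem:balance}, they form an
$r$-switching pair. Their eigenvalues are $2\cos(2j\pi/L)$ and
$2\cos((2j+1)\pi/L)$, respectively, for $0\leq j<L$. Take $c=2\cos(\pi/L)$ and
$m=2\lfloor n/(2L)\rfloor\geq n/(2L)$. By Lemma~\ref{lem:blow}, the networks
$C^+[m,c]$ and $C^-[m,c]$ are $r$-equivalent, with largest eigenvalues
$c+m(2-c)$ and $c$. Their weights are $\pm1$ and $\pm c$. The ratio is
\[
1+m\Big(\sec\frac\pi L-1\Big)\geq1+\frac{\pi^2n}{4L^3}\geq1+\frac n{26\,r^3},
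\]
where we used $\sec x\geq1+x^2/2$ and $L\leq4r$.
\end{IEEEproof}

\begin{corollary}
Fix $C>1$. As $n\to\infty$, the least radius $r$ with
$\Gamma_r(n,\mathcal C)\leq C$ is $\Theta(\log n)$ for $\mathcal C=\mathcal B$ or
$\mathcal D_1$, and $\Theta(n^{1/3})$ for $\mathcal C=\mathcal A$.
\end{corollary}

\begin{IEEEproof}
Theorems~\ref{thm:dominant} and~\ref{thm:general} give everything except the
logarithmic lower bound. Choose $d\geq3$ with $d>2C\sqrt{d-1}$. There is a
$d$-regular graph of girth at least $2r+2$ with at most $4d^{2r+2}$ nodes
\cite{ES63}. Its bipartite double cover $B$ has a signing $B'$ with
$\lambda_1(B')\leq2\sqrt{d-1}$ \cite{MSS15}. By Lemmas~\ref{lem:balance}
and~\ref{lem:blow}, the pair $B[2,0]$, $B'[2,0]$ shows that
$\Gamma_r(n,\mathcal B)>C$ whenever $16d^{2r+2}\leq n$.
\end{IEEEproof}

The additive form of Theorem~\ref{thm:local} has the optimal order even
without negative weights.

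\begin{corollary}\label{cor:additive}
For $n\geq4r+2$, the largest value of $\lambda_1(A)-\lambda_1(A')$ over
$r$-equivalent unweighted graphs on $n$ nodes lies between $n/(147r^3)$ and
$324n/r^3$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:local} with $w=1$. A path on $4r+2$ nodes
is $r$-equivalent to the disjoint union of a path on $2r$ nodes and a cycle on
$2r+2$ nodes: match the middle nodes of the long path with the cycle. Taking
Kronecker products with the $m\times m$ matrix $J$ preserves equivalence. For
$m=\lfloor n/(4r+2)\rfloor\geq n/(12r)$, the largest eigenvalues then differ by
$2m(1-\cos\frac{\pi}{4r+3})\geq4m/(7r)^2$.
\end{IEEEproof}

\subsection{Networks with Unit Weights}

The examples in Theorem~\ref{thm:general} use a carefully tuned weight $c$. We
now show that weights of absolute value one also produce an exponent that
does not decay with $r$. Let $\mathcal S$ be the class of networks with
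weights $\pm1$, and $\mathcal S^-$ the class with all weights equal to $-1$. In
$\mathcal S^-$, the number $\lambda_1$ is the absolute value of the
\emph{least} eigenvalue of the underlying simple graph.

We use the classical Latin square graphs. For $0\leq j\leq q$, choose $j$ lines
through the origin of $\F_q^2$. Let $P_j$ be the adjacency matrix of the graph
joining two distinct points when their difference lies on a chosen line. The
all-ones vector has eigenvalue $j(q-1)$. Every other character is trivial on
exactly one line through the origin, so it has eigenvalue $q-j$ or $-j$. Thus,
\begin{equation}\label{eq:latin}
\|P_j-(j/q)J\|\leq q.
\end{equation}

\begin{theorem}\label{thm:unit}
For each $r\geq1$, there is $c_r>0$ such that, for all sufficiently large $n$,
\[
\Gamma_r(n,\mathcal S^-)\geq c_rn^{1/2}\quad\text{and}\quad
\Gamma_r(n,\mathcal S)\geq c_rn^{2/3}.
\]
\end{theorem}

\begin{IEEEproof}
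Let $L=2r+3$, and take the largest $q$ with $2Lq^2\leq n$. Set
$a=\lceil q\cos(\pi/L)\rceil$ and $b=q/2$. Writing $C_k$ for the cycle of length
$k$, consider the simple graphs
\[
G_k=I\otimes P_a+C_k\otimes P_b.
\]
An egonet lies within $2r+1$ consecutive copies of $\F_q^2$, and these induce
the same graph for all $k\geq L$. Hence, $G_{2L}$ is $r$-equivalent to two
disjoint copies of $G_L$.

The spectrum of $G_k$ is the union of the spectra of $P_a+\theta P_b$ over the
eigenvalues $\theta$ of $C_k$. Since $L$ is odd, the eigenvalues of $C_L$ satisfy
$\theta\geq-2\cos(\pi/L)$, so that $a+\theta b\geq0$. By (\ref{eq:latin}),
$G_L\succeq-3qI$. For $G_{2L}$, the value $\theta=-2$ and the all-ones vector
give the eigenvalue
\[
(q-1)(a-q)\leq-(q-1)(2q/L^2-1).
\]
After negating both networks, the ratio is at least $q/(6L^2)$ for $q\geq L^2$.
This proves the first bound. The second is proved in the Appendix.
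\end{IEEEproof}

We do not know whether these two exponents are optimal in general. They are
optimal for examples of the shape used here. Call a network a \emph{ring} if
its nodes are partitioned into at least four cyclically ordered blocks, with
edges only inside a block or between consecutive blocks. A \emph{window} is
the subnetwork induced by three consecutive blocks. Both constructions for
Theorem~\ref{thm:unit}, before isolated nodes are added, satisfy the
hypothesis of the next result.

\begin{theorem}
Let $A$ be a ring on $n$ nodes, each window of which is isomorphic to an
induced subnetwork of a network $A'$. Then $\lambda_1(A)/\lambda_1(A')$ is at most
$n^{1/2}$ if $A\in\mathcal S^-$, and at most $n^{2/3}$ if $A\in\mathcal S$.
\end{theorem}

\begin{IEEEproof}
For $t>\lambda_1(A')$, the matrix $M=tI-A$ is positive definite on each window.
Denote its blocks by $M_{ij}$, and put
$M_j^\pm=M_{j,j\pm1}M_{j\pm1,j\pm1}^{-1}M_{j\pm1,j}$. Since $M_{j-1,j+1}=0$, a Schur
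complement gives $M_{jj}-M_j^+-M_j^-\succeq0$. For $k=j+1$, consider
\[
\begin{bmatrix}M_j^+&M_{jk}\\M_{kj}&M_{kk}\end{bmatrix}\circ
\begin{bmatrix}M_{jj}&M_{jk}\\M_{kj}&M_k^-\end{bmatrix}.
\]
Both factors are positive semidefinite, hence so is their product, by Schur's
product theorem. Summing these matrices over $j$, and adding the diagonal
blocks $M_{jj}\circ(M_{jj}-M_j^+-M_j^-)$, gives exactly $M\circ M$.

Thus, $M\circ M$ is a sum of positive semidefinite matrices, each supported in
a window. Multiplying each of them entrywise by $M$ shows that
$M\circ M\circ M\succeq0$ too. In $\mathcal S^-$, we have $M\circ M=t^2I-A$. In
$\mathcal S$, we have $M\circ M\circ M=t^3I-A$. Therefore,
$\lambda_1(A)\leq\lambda_1(A')^2$ and $\lambda_1(A)\leq\lambda_1(A')^3$,
respectively. Combining these with $\lambda_1(A)\leq n$ finishes the proof.
\end{IEEEproof}

\section{Numerical Examples\label{sec:examples}}

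The following values come from the exact spectra obtained above.

\begin{example}[Bipartite networks]
Take $r=2$, as in the experiments of \cite{PDJ12}, and $q=128$. The connected
networks $W[2,0]$ and $W'[2,0]$ have $65{,}536$ nodes and the same egonets. Their
largest eigenvalues are $256$ and $32$, so every valid interval contains
$[32,256]$. Their odd moments vanish, while $m_2=2q$ and $m_4=8q(2q-1)$. The
moment bounds give $\beta_2^*=\sqrt{m_4/m_2}\approx31.94$ and
$\delta_2^*\leq(nm_4)^{1/4}<362$. On this input, no method can raise the lower
bound by more than $0.2\%$, or reduce the upper bound by more than $30\%$.
\end{example}

\begin{example}[Arbitrary weights]
Take $r=10$ and $n=10^6$. For any bipartite network,
Theorem~\ref{thm:dominant} guarantees $\delta_{10}^*<2\beta_{10}^*$. In contrast,
the pair in Theorem~\ref{thm:general} has the same egonets of radius ten, and
its largest eigenvalues differ by a factor of more than $460$.
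\end{example}

\section{Conclusions}

When negative weights are allowed, the worst-case value of egonets for
locating $\lambda_1$ depends on the opposite end of the spectrum. If
$|\lambda_n|\leq\lambda_1$, spectral moments already give the best possible
exponent, $1/(2r)$, at every radius. Without that condition, the best ratio is
$1+\Theta(n/r^3)$ for $n\geq4r+4$, and the largest eigenvalue of an egonet
achieves it. These are worst-case statements, so they are consistent with the
narrow intervals observed on real data in \cite{PDJ12}.

Two questions remain. The first is whether the factor $\sqrt r$ in
Theorem~\ref{thm:dominant} can be removed. The second is whether the exponents
$1/2$ and $2/3$ in Theorem~\ref{thm:unit} are optimal, for large fixed $r$,
among networks that are not rings.

\appendix[Proof of the Second Bound in Theorem~\ref{thm:unit}]

Let $L=2r+2$. For all large $q$, we construct symmetric matrices $F_0,F_1$,
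indexed by $\F_q^3$, with zero diagonal and entries in $\{0,\pm1\}$, such that
\begin{align}
\lambda_{\min}(F_0+\theta F_1)&\geq-O(q)\quad\text{for }
|\theta|\leq2\cos\tfrac\pi L,\label{eq:good}\\
\lambda_{\min}(F_0-2F_1)&\leq-\Omega(q^3).\label{eq:bad}
\end{align}
The implied constants depend only on $r$.

This suffices. With $C^\pm$ as in Theorem~\ref{thm:general}, set
$B^\pm=-(I\otimes F_0+C^\pm\otimes F_1)$. An egonet lies within $2r+1$
consecutive blocks, on which $B^+$ and $B^-$ differ by changing the signs of
whole blocks. Hence, they form an $r$-switching pair. By
Lemma~\ref{lem:blow}, the networks $B^\pm[2,0]\in\mathcal S$ are $r$-equivalent.
They have $2Lq^3$ nodes and, by (\ref{eq:good}) and (\ref{eq:bad}), ratio
$\Omega(q^2)$. We then take the largest $q$ with $2Lq^3\leq n$.

\emph{Step 1: Two functions on a fixed group.}
Let $s=(r+1)^2$, so that $2s-1\geq2s\cos(\pi/L)$. Fix $h$ with $2^h\geq4s$, and
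let $\kappa=4^h$. Let $g_0,g_1$ be the indicator functions of subsets of
$\F_2^h$ of sizes $2s-1$ and $s$. For $\xi,\eta\in\F_2^h$, define
$f_j(0,\eta)=g_j(\eta)$, and
\[
f_0(\xi,\eta)=(-1)^{\xi\cdot\eta},\quad f_1(\xi,\eta)=0\quad\text{for }\xi\neq0.
\]
At $c=(a,b)\in\F_2^{2h}$, the unnormalized Fourier transforms are
\[
\hat f_0(c)=2^h\varepsilon_c\mathbf 1_{b\neq0}+\hat g_0(b),\qquad
\hat f_1(c)=\hat g_1(b),
\]
where $\varepsilon_c=(-1)^{a\cdot b}$. For $|\theta|\leq2$, we have
$|\hat g_0+\theta\hat g_1|<4s\leq2^h$, and so
$|\hat f_0+\theta\hat f_1|\leq2^{h+1}$. Moreover,
\begin{equation}\label{eq:sign}
\varepsilon_c\big(\hat f_0(c)+\theta\hat f_1(c)\big)\geq0
\quad\text{for }|\theta|\leq2\cos\tfrac\pi L.
\end{equation}
Indeed, the term $2^h$ dominates if $b\neq0$, and the left side equals
$2s-1+\theta s$ if $b=0$.

\emph{Step 2: Quadratic forms of prescribed types.}
We use a linear family of conics, an idea reminiscent of Denniston's
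construction of maximal arcs \cite{Den69}. Let $q\geq\kappa$, and fix an
injective $\F_2$-linear map $\iota:\F_2^{2h}\to\F_q$. Squaring is linear and
injective, and the trace form is nondegenerate. Hence, there is a linear map
$\nu:\F_2^{2h}\to\F_q$ with $\Tr(\nu(c)\iota(c')^2)=a\cdot b'$ for all $c=(a,b)$
and $c'=(a',b')$. The forms
\[
Q_c(y,z)=\nu(c)y^2+\iota(c)yz+\iota(c)^4z^2
\]
depend additively on $c$. For $c\neq0$, the form $Q_c$ is nondegenerate, with
Arf invariant $\Tr(\nu(c)\iota(c)^2)=a\cdot b$. By the standard count for
binary quadratic forms \cite[Ch.~6]{LN97}, the equation $Q_c=e$ has
$q+\varepsilon_c(q-1)$ solutions if $e=0$, and $q-\varepsilon_c$ solutions
otherwise.

Let $S_c$ be the translation-invariant symmetric matrix on $\F_q^3$ whose entry
at the difference $(x,y,z)$ is $\chi(Q_c(y,z)/x)$ if $x\neq0$, and $0$ if $x=0$.
After substituting $(xy,xz)$ for $(y,z)$, its eigenvalue at the character
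indexed by $(e_0,e_1,e_2)$ becomes
\[
\sum_{y,z}\sum_{x\neq0}\chi\big(x(Q_c(y,z)+e_1y+e_2z+e_0)\big)=qN-q^2,
\]
where $N$ counts the zeros of the inner quadratic polynomial. For $c\neq0$, a
translation removes its linear terms. The eigenvalue is therefore
$\varepsilon_c(q^2-q)$ or $-\varepsilon_cq$, so
\begin{equation}\label{eq:S}
\varepsilon_cS_c\succeq-qI,\qquad\|S_c\|\leq q^2\qquad(c\neq0).
\end{equation}

\emph{Step 3: The matrices.}
For $j=0,1$, the number $k_j=q\hat f_j(0)/\kappa$ is an integer in $[0,q]$.
Define
\[
F_j=\frac1\kappa\sum_c\hat f_j(c)S_c+I\otimes P_{k_j},
\]
where the factor $I$ acts on the first coordinate. At a difference with $x=0$,
only the last term contributes. At a difference with $x\neq0$, only the sum
contributes, and the entry of $S_c$ is a character of $\F_2^{2h}$ as a function
of $c$. By Fourier inversion, the entry of $F_j$ is then a value of $f_j$.
Thus, $F_j$ has zero diagonal and entries in $\{0,\pm1\}$.

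Since $S_0+I\otimes J=J$, inequality (\ref{eq:latin}) gives, for $|\theta|\leq2$,
\begin{align*}
F_0+\theta F_1={}&\frac{2s-1+\theta s}{\kappa}J+E_\theta\\
&+\frac1\kappa\sum_{c\neq0}\big(\hat f_0(c)+\theta\hat f_1(c)\big)S_c,
\end{align*}
with $\|E_\theta\|\leq3q$. If $|\theta|\leq2\cos(\pi/L)$, the coefficient of $J$ is
nonnegative. By (\ref{eq:sign}) and (\ref{eq:S}), the least eigenvalue is then
at least $-(2^{h+1}+3)q$, which is (\ref{eq:good}). If $\theta=-2$, the Rayleigh
quotient of the all-ones vector is at most $-q^3/\kappa+2^{h+1}q^2+3q$, which
gives (\ref{eq:bad}). \hfill$\blacksquare$

\end{document}
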